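# The Infinite-Depth Training Limit of Smooth Catformers at Fixed Module Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual depth scalings of residual Transformers force a choice: either the random initialization vanishes at large depth, or the weights inside each block stop moving. We study what happens when addition is replaced by concatenation, as in the Catformer. Our variant has smooth, softly normalized modules of fixed size, an embedding as wide as all module outputs together, and maximal-update scaling. It is trained on fixed data for a fixed number of steps, with bounded entrywise updates such as those of Adam. We prove that training converges to a deterministic limit as the depth $N$ grows, even with a single module per layer. The bias and the variance are then both $\tilde O(1/N)$, and both rates are sharp up to logarithms. With $P$ parameters the error is $\tilde O(P^{-1/4})$, whereas the rate for residual networks is proved to be $P^{-1/6}$ and conjectured to be $P^{-1/5}$ for outputs. Under nondegeneracy conditions, the network keeps both a nontrivial initialization and order-one updates inside every module.

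## 1. Introduction

An architecture that is stable in depth should behave predictably when it is made deeper. The strongest form of this requirement is that the whole course of training converges as depth grows. A shallow model then predicts the losses, features and good learning rates of a deep one.

Davis et al. (2021) approached stability through *sensitivity*, the average response of a network to random perturbations of its initial weights. This led them to the Catformer, in which each module appends its output to the state. They conjectured that this wiring has stability benefits during optimization, and observed that it tolerates gradient noise. Their theory stops at initialization.

For additive wirings, the passage from initialization to training has a known obstacle. Residual branches of size $N^{-1/2}$ give a nontrivial random network, but freeze the weights inside multi-layer blocks. Branches of size $1/N$ let these weights move, but the initial network tends to the identity (Yang et al., 2023; Bordelon et al., 2024).

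This paper has two contributions, both for the smooth Catformer defined in Section 2.

First, we prove that a fixed number of training steps has an **infinite-depth limit at fixed module size**. With $N$ layers of $M$ modules each, the bias is $\tilde O(1/N)$ and the variance is $\tilde O(1/(NM))$, for every $N$ and $M$. The limit does not depend on $M$, so depth alone is enough to reach it. Weight noise of $\sigma$ times the initialization scale, injected at every step, moves the limit by $\tilde O(\sigma^2)$.

Second, we show that **this scaling avoids the choice that residual scalings face**. Under explicit nondegeneracy conditions, the initial representation evolves with depth and every module receives an order-one first update.

The proof rests on a sensitivity analysis of training itself. We bound the response of the entire training computation to a perturbation of any of its intermediate values. We then use this bound to deform the wiring of one network continuously into that of a larger one.

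## 2. Background and Preliminaries

We define the model (Section 2.1) and its training (Section 2.2), and then review earlier limits (Section 2.3).

### 2.1. Architectures

The network has layers $1,\dots,N$ with $M$ modules each, and we put $n=NM$. Layer $0$ consists of $n$ embedding units. We write $j\prec i$ if unit $j$ lies in an earlier layer than unit $i$.

Each unit outputs a matrix $y_j\in\mathbb R^{m\times p}$. The $p$ columns index all token positions of a fixed collection of training and test inputs. The state $x_\ell$ is the concatenation of the outputs of layers $0,\dots,\ell$. The network computes

$$y_j=F_0(\theta_j)\qquad\text{(Embedding)}\tag{1}$$

$$u_i=\sum_{j\prec i}W_{ij}y_j,\qquad q_i=\frac1n\sum_{j\prec i}\operatorname{diag}(y_j^\top y_j)\qquad\text{(Read)}\tag{2}$$

$$y_i=F(\mathsf{norm}(u_i,q_i),\theta_i)\qquad\text{(Module)}\tag{3}$$

$$f=\frac1n\sum_jw_jy_j\qquad\text{(Output)}\tag{4}$$

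Here $W_{ij}\in\mathbb R^{r\times m}$ and $w_j\in\mathbb R^{o\times m}$. The dimensions $m,r,o,p$ and that of $\theta_j$ are fixed.

The map $\mathsf{norm}$ divides column $a$ of $u$ by $(\varepsilon+q_a+\beta|u_a|^2)^{1/2}$, for fixed $\varepsilon,\beta>0$. With $\beta=0$ this would be RMS normalization of the state followed by a Kaiming-scaled projection. A positive $\beta$ adds a soft cap.

The maps $F_0$ and $F$ are arbitrary smooth functions, and the data enter through $F_0$. For example, $F$ may split its input into queries, keys and values, apply softmax attention, and then apply a GELU feed-forward layer.

**Relation to the original Catformer.** Davis et al. use $M=1$, alternate two module types, and have an embedding of one block. We use one module type, the soft cap, the maximal-update scaling of Yang & Hu (2021), and a wide embedding. The wide embedding makes the summed sensitivity increments of order one instead of order $\log N$ (Theorem 3).

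### 2.2. Training

Call a function *tame* if it is smooth and it and each of its derivatives are polynomially bounded.

At initialization the entries of $W_{ij}$ are $\mathcal N(0,1/n)$ and those of $w_j$ are $\mathcal N(0,1)$. Each $\theta_j$ is a fixed bounded tame function of a standard Gaussian vector, which allows uniform initialization. All of these are independent.

We train for $T$ steps with tame losses $\mathcal L_t(f)$, such as minibatch cross-entropy. Let $\nabla^t$ be $n$ times the gradient at step $t$. The updates are

$$W^{t+1}=W^t-\tfrac1nU_t(\nabla^0_W,\dots,\nabla^t_W)+\tfrac{\sigma}{\sqrt n}\Gamma^{t+1},\qquad \theta^{t+1}=\theta^t-U_t(\nabla^0_\theta,\dots,\nabla^t_\theta),\tag{5}$$

and $w$ is updated like $\theta$. Each $U_t$ is bounded and tame and acts entrywise. This covers Adam, with its regularizing constant under the square root, and smoothly clipped SGD. The arrays $\Gamma^t$ are independent standard Gaussians, and $\sigma\in[0,1]$ is a noise level that may be zero.

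### 2.3. Earlier limits

**Fixed depth.** Tensor Programs give feature-learning limits as width grows (Yang & Hu, 2021). Yang & Littwin (2023) cover Adam and obtain error $\tilde O(n^{-1/2})$, with constants that depend on depth. Bordelon & Pehlevan (2023) predict order-$1/n$ corrections to means by field-theoretic methods.

**Residual networks.** Bordelon et al. (2023) and Yang et al. (2023) study the branch scale $N^{-1/2}$. Dey et al. (2025) advocate the scale $1/N$, and Chizat (2025) shows that depth can then replace hidden width.

The closest quantitative result is due to Chaintron et al. (2026). For two-layer blocks, stream dimension $D$ and clipped gradient descent, they prove error $O(1/N+\sqrt{D/(NM)}+D^{-1/2})$ under shape constraints. This gives $P^{-1/6}$ with $P$ parameters, and they conjecture $P^{-1/5}$ for outputs. Gibson & Reisinger (2026) prove the conjectured faster dependence on depth and width at fixed $D$.

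**Other wirings.** Zhou & Bordelon (2026) introduce sliding networks, which preserve both feature learning and feature diversity, and derive their dynamics as width and depth grow together. So the idea that a change of wiring can reconcile the two properties is not ours. For DenseNets (Huang et al., 2017), Littwin et al. (2020) bound the fluctuations of the initial tangent kernel independently of depth. We know of no earlier limit theorem for the training of randomly initialized concatenation networks at fixed module size.

## 3. The Infinite-Depth Limit

Section 3.1 states the limit theorem, Section 3.2 treats noise, and Section 3.3 outlines the method. Proofs are in the appendices.

### 3.1. Convergence

**Definition 1 (Observable).** An observable is an average over all $2n$ units,

$$O=\frac1{2n}\sum_j\varphi\big((f^t,y_j^t,q_j^t,\theta_j^t,w_j^t)_{t\le T}\big).$$

Here $\varphi$ is tame and may depend on whether $j$ is an embedding unit. For such units $q_j=0$.

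Outputs, training and test losses, and entries of the Gram matrix of the final state are all observables.

**Theorem 1.** *Fix the model and training rule of Sections 2.1 and 2.2, and an observable $O$. There are a number $O_\infty(\sigma)$ and a constant $C$, independent of $N$ and $M$, such that for all $N,M\ge1$,*

$$|\mathbb E\,O-O_\infty(\sigma)|\le\frac{C\log^C(2N)}{N},\qquad \operatorname{Var}O\le\frac{C\log^C(2n)}{n}.$$

*At each fixed depth the limit $O_N=\lim_{M\to\infty}\mathbb E\,O$ also exists, and*

$$|\mathbb E\,O-O_N|\le C\log^C(2n)/n .$$

*The constant $C$ can be chosen independently of $\sigma\in[0,1]$.*

In particular $O_N\to O_\infty$. A Catformer with one module per layer therefore has the same limit as one that is first made infinitely wide and then infinitely deep.

**Sharpness.** If $F_0(\theta)$ is not almost surely zero, the initial output has variance of order $1/n$. If $F$ is a nonzero constant, the average of $q_j^0$ has bias of exact order $1/N$. So neither of the first two rates can be improved in general, apart from logarithms.

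**Parameter count.** The network has $P=\Theta(n^2)$ parameters. For $M\le N$ the root-mean-square error is $\tilde O(P^{-1/4})$. The bias is much smaller than the fluctuation when $M=1$. Averaging $N$ independently trained networks of that shape gives error $\tilde O(1/N)$, which is $\tilde O(P^{-1/3})$ in the total parameter count.

**Transfer.** Take a finite grid of learning rates, and choose the one with the least expected loss at depth $N$. By Theorem 1 it is within $\tilde O(1/N)$ of the best expected loss on the grid at every greater depth and every $M$.

*Table 1. Large-depth scalings for multi-layer blocks. Each rate measures convergence to that model's own limit.*

| Wiring | Nontrivial initialization | Order-one updates inside blocks | Error with $P$ parameters |
|---|---|---|---|
| Residual, branch $N^{-1/2}$ | yes | no | – |
| Residual, branch $1/N$ | no | yes | $P^{-1/6}$; outputs conjectured $P^{-1/5}$ |
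| Sliding networks | yes | yes | – |
| Concatenation (this paper) | yes (Theorem 3) | yes (Theorem 3) | $\tilde O(P^{-1/4})$ |

### 3.2. Sensitivity of training to noise

In (5), the noise on each entry of $W$ has size $\sigma n^{-1/2}$, while the gradient update has size $O(1/n)$. The noise therefore dominates the update entry by entry. Its effect on observables is nevertheless of second order in $\sigma$.

**Theorem 2.** *In the setting of Theorem 1, for $0<\sigma\le1$,*

$$|O_\infty(\sigma)-O_\infty(0)|\le C\sigma^2\log^C(2/\sigma).$$

For our variant, this is one precise form of the stability under optimization that Davis et al. anticipated. It does not compare concatenation with addition under noise.

### 3.3. Method

All forward and backward passes together form one triangular system of equations. We split the depth into a bounded number of windows, inside each of which the coupling is weak. As for Volterra equations, this bounds the response of the system by a power of $\log n$ at any depth.

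We then interpolate between two independent networks and one network with twice as many modules. This adapts the interpolation of Guerra & Toninelli (2002) for spin glasses. The derivative along the interpolation consists of small off-diagonal terms and products of *two* differences between the copies. Each difference is centered by symmetry and has relative size $\tilde O(n^{-1/2})$, which gives the bias $\tilde O(1/n)$.

A second interpolation trades modules per layer for layers. The entrywise bounds we need come from the cavity method, which Chaintron et al. (2026) also use.

## 4. Feature Learning in the Catformer

### 4.1. Motivation: Why concatenate

The following observation restates, for any linear way of writing to the state, the role of the ratio $D/(NM)$ in Chizat (2025).

**Proposition 1.** *Suppose $n$ scalar outputs are written to a $D$-dimensional state by a nonzero matrix $B$, and let $s=\|B\|_F^2/D$. Let $w$ be a standard Gaussian readout. Let $\delta y$ be the gradient direction $B^\top w$, rescaled to have root-mean-square one. With probability at least $1/12$, the root-mean-square of $B\,\delta y$ is at least $\sqrt{sn/(2D)}$.*

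The number $s$ is the variance per coordinate that independent unit-variance outputs contribute to the state. If $s$ stays of order one, order-one updates can have a bounded direct effect only when $D$ is at least of order $n$. Concatenation provides a state of this size.

### 4.2. The limit is nondegenerate

Let $K_\ell=n^{-1}x_\ell^\top x_\ell$ at initialization, and let $K_*=\mathbb E\,F_0(\theta)^\top F_0(\theta)$. For $K\succeq0$ define

$$\Xi(K)=\mathbb E\,[y^\top y],\qquad y=F(\mathsf{norm}(u,\operatorname{diag}K),\theta),$$

where the rows of $u$ are independent $\mathcal N(0,K)$ and $\theta$ has its initial law. Let $K(s)$ solve $K'=\Xi(K)$ with $K(0)=K_*$.

Call $(\hat u,\theta)$ *reachable* if every column of $\hat u$ has norm below $\beta^{-1/2}$ and $\theta$ is in the support of the initial law.

**Theorem 3.** *Assume $K_*\succ0$.*

*(a) For every $\ell$, $\mathbb E\|K_\ell-K(\ell/N)\|\le C(n^{-1/2}+N^{-1})$. If $F$ is nonzero at some reachable point, then $c\le\operatorname{tr}K'(s)\le C$ on $[0,1]$ for some $c>0$. In that case, as $N\to\infty$,*

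$$\sum_{\ell=1}^N\frac{\operatorname{tr}K_\ell-\operatorname{tr}K_{\ell-1}}{\operatorname{tr}K_\ell}\longrightarrow\log\frac{\operatorname{tr}K(1)}{\operatorname{tr}K_*}>0\quad\text{in probability.}$$

*(b) Let $\sigma=0$ and $G=\nabla\mathcal L_0(0)$, and assume $xU_0(x)>0$ for $x\ne0$. Suppose the linear map $w\mapsto\partial_{\hat u}F^\top(w^\top G)$ is nonzero at some reachable point. Then there is $c>0$ such that, for all large $n$ and every module $i$,*

$$\Pr\Big[\Big|\sum_{j\prec i}(W^1_{ij}-W^0_{ij})\,y_j^0\Big|\ge c\Big]\ge c .$$

*Likewise $\Pr[|\theta^1_{i,a}-\theta^0_{i,a}|\ge c]\ge c$ for every coordinate $a$ such that $w\mapsto\partial_{\theta_a}F^\top(w^\top G)$ is nonzero at some reachable point.*

The summands in (a) are the variance ratios that appear as sensitivity increments in Davis et al. (2021, Proposition 4).

Part (a) also shows that, over a fraction $\epsilon$ of the depth, the initial state (padded with zeros) changes by order $\sqrt\epsilon$ in root-mean-square. This is the maximal feature diversity of Yang et al. (2023). Part (b) gives the order-one local updates that are lost under the residual scale $N^{-1/2}$.

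## 5. Conclusion

With a wide embedding and smooth modules, concatenation gives a training limit that depth alone can reach. Convergence to it has sharp rates, and under nondegeneracy conditions the network keeps both its random initialization and its local feature learning.

The constants depend on the number of steps and the size of the data, and we prove nothing about the loss at long times. Unbounded updates, nonsmooth modules and the narrow embedding of the original Catformer are not covered.

## A. Training as a Staged System

In Appendices A–C, $n$ is large and $k\ge1$ is a fixed integer on which constants may depend. Constants never depend on $N$, $M$ or $\sigma$. We write $\tilde O(x)$ for a quantity bounded by $x(\log n)^C$. A quantity is *negligible* if it is smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Unmarked norms are Euclidean for vectors and operator norms for matrices.

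### A.1. Stages

Put $\Pi_{ij}=\mathbf 1\{j\prec i\}/n$ and $R_{ij}=1/n$. Let $A^0=W^0$, and let $A^c$ be the noise added to form $W^c$. Then

$$W^t_{ij}=\sum_{c\le t}A^c_{ij}+\Pi_{ij}\Delta^t_{ij},$$

with $\Delta^t_{ij}$ bounded.

Write $\tilde F(u,q,\theta)=F(\mathsf{norm}(u,q),\theta)$ for modules and $\tilde F=F_0$ for embedding units. For bounded $\theta$, this function and all its derivatives are bounded. Let $b_j=n\,\partial\mathcal L_t/\partial y_j$. Backpropagation reads

$$b_j=w_j^\top\nabla\mathcal L_t(f)+\sum_{i\succ j}W_{ij}^\top g_i+2\sum_i\Pi_{ij}\,y_j\operatorname{diag}(\gamma_i),\qquad(g_j,\gamma_j)=\partial_{(u,q)}\tilde F^\top b_j.\tag{6}$$

The scaled gradients for $W_{ij}$, $\theta_j$ and $w_j$ are $g_iy_j^\top$, $\partial_\theta\tilde F^\top b_j$ and $\nabla\mathcal L_t(f)y_j^\top$.

Training is therefore a bounded number of *stages* $s=1,2,\dots$, each of the form

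$$v_i=\sum_j\mathcal A^s_{ij}z_j,\qquad e_i=\sum_j\Pi^s_{ij}\,\kappa_s(h_i,h_j,z_j),\qquad z_i=\psi_s(h_i,v_i,e_i).\tag{7}$$

The *history* $h_i$ lists the variables $(v_i,e_i,z_i)$ of all earlier stages and a seed $\xi_i$. The seed contains the Gaussians that initialize $\theta_i$ and $w_i$, and a deterministic bit marking embedding units. There are three kinds of stage.

- **Forward.** Here $z=y$, $\mathcal A^s=\sum_{c\le t}A^c$ and $\Pi^s=\Pi$. The map $\kappa_s$ is $(\Delta^t_{ij}y_j,\operatorname{diag}(y_j^\top y_j))$.
- **Readout.** Here $z_i=e_i=f$, $\mathcal A^s=0$ and $\Pi^s=R$. The map $\kappa_s=w_jy_j$ depends only on histories.
- **Backward.** Here $z=(g,\gamma)$, $\mathcal A^s$ applies $\sum_{c\le t}(A^c)^\top$ to $g$, and $\Pi^s=\Pi^\top$. The map $\kappa_s$ collects the terms of (6) that contain $\Delta^t$ or $\gamma$.

By induction, $\theta_j^t$, $w_j^t$ and $\Delta_{ij}^t$ are tame functions of the histories. Moreover $\theta_j^t$ and $\Delta_{ij}^t$ are bounded for all values of the histories.

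We make three changes that do not affect the actual computation. We cut off $\operatorname{diag}(y^\top y)$ smoothly outside the bounded range of $y$. We extend $\tilde F$ to negative $q$ with bounded derivatives. In the backward stage we express $y_j$ as the bounded function $\tilde F$ of the history. The following then hold everywhere.

**(H1)** $\|\partial_v\psi_s\|,\|\partial_e\psi_s\|,\|\partial_z\kappa_s\|\le\Lambda$ for a constant $\Lambda$.

**(H2)** The map $\psi_s$ and each of its derivatives is bounded by a polynomial in $h$ times $1+|v|+|e|$. The same holds for $\kappa_s$, with a polynomial in the two histories times $1+|z|$.

### A.2. Profiles

System (7) makes sense for other wirings. A *profile* is a tuple $\pi=(\Pi,R,\Sigma^0,\dots,\Sigma^T)$ of matrices indexed by $\nu$ units arranged in layers. The entries of $A^c_{ij}$ are independent $\mathcal N(0,\Sigma^c_{ij})$. The actual network has $\Sigma^0=\Pi$ and $\Sigma^c=\sigma^2\Pi$ for $c\ge1$.

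Let $Z$ be a constant, to be fixed in Lemma 1. We consider only profiles with the following properties.

- We have $2n\le\nu\le2kn$, all entries lie in $[0,1/n]$, and all row and column sums are at most $2$.
- The matrices $\Pi$ and $\Sigma^c$ are supported on $j\prec i$.
- The layers split into at most $Z+1$ consecutive *windows*, inside each of which $\Pi$ and $\Sigma^c$ have row and column sums at most $2/Z$.

Every network with between $n$ and $kn$ modules qualifies. Layer $0$ is one window. The other windows are single layers if $N\le Z$, and groups of at most $\lceil N/Z\rceil$ layers otherwise.

### A.3. Truncation

Let $\tau_0=\log n$ and $\tau_s=\tau_{s-1}^{C_1}$, with $C_1$ fixed in Lemma 4. Clipping at level $\tau$ means applying a smooth 1-Lipschitz map that is the identity on $[-\tau,\tau]$, is bounded by $2\tau$, and has bounded derivatives.

In the *truncated system* we clip every argument of $\psi_s$, $\kappa_s$ and $\varphi$. Seeds are clipped at $\tau_0$ and stage-$s$ variables at $\tau_s$. Collecting all variables of unit $i$ in $X_i$, the system becomes

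$$X=\mathcal AX+\Psi(X)+\xi .\tag{8}$$

The operator $\mathcal A$ is linear in $A$ and reads only $z$-coordinates, which are $\tilde O(1)$ at the solution. Each $\Psi_i$ is a local term plus pair terms of weight at most $1/n$, and these terms have $\tilde O(1)$ derivatives. In particular $\|\nabla\Psi\|\le\tilde O(1)$.

Contract $\nabla^2\Psi$ with a vector $x$ in any one of its three slots. The resulting matrix $Y$ has diagonal blocks $\tilde O(|x_i|+n^{-1}\sum_l|x_l|)$ and off-diagonal blocks $\tilde O((|x_i|+|x_j|)/n)$. This count, and the same count for third derivatives, gives

$$\|Y\|_F\le\tilde O(\|x\|),\qquad\|Y\|\le\tilde O(\|x\|_\infty),\qquad\|\nabla^3\langle x,\Psi\rangle[x',\cdot,\cdot]\|_F\le\tilde O(\|x\|_\infty\|x'\|).\tag{9}$$

Finally, let $\Phi(X)=\sum_i\varphi(X_i)$, where $\varphi$ is regarded as a tame function of the clipped variables of unit $i$.

## B. Stability and Entrywise Bounds

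**Lemma 1 (Stability).** *There is a norm $\|A\|_*\le C\|A\|_F$ with $\Pr[\|A\|_*>1]\le e^{-cn}$ such that the following hold whenever $\|A\|_*\le2$.*

*(i) Fix the histories, and substitute $v$ and $e$ into the last equation of (7), truncated or not. The map $z\mapsto z-\psi_s$ is a bijection with $C$-Lipschitz inverse.*

*(ii) The map $X\mapsto X-\mathcal AX-\Psi(X)$ is a bijection, and $J=(I-\mathcal A-\nabla\Psi(X))^{-1}$ satisfies $\|J\|\le\tilde O(1)$ for every $X$.*

*Both statements persist when some units are deleted or held fixed.*

*Proof.* We use the following bound of Bandeira & van Handel (2016, Theorem 3.1). Consider a matrix with $d$ rows and columns in total and independent centered Gaussian entries. If its variances are at most $\varsigma_*^2$ and have row and column sums at most $\varsigma^2$, its expected norm is at most $C(\varsigma+\varsigma_*\sqrt{\log d})$.

Let $A^c_I$ denote the diagonal block of $A^c$ on a window $I$, and set

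$$\|A\|_*=C_0^{-1}\max_{c,I}\max\big(\|A^c\|,\sqrt Z\,\|A^c_I\|\big).$$

For a suitable $C_0$ depending only on $r$ and $m$, the cited bound and Gaussian concentration give the probability estimate.

Both maps are bijections because the equations can be solved in order. The Jacobian in (i) is $I-B$, where $B=\partial_v\psi_s\,\mathcal A^s+\partial_e\psi_s\,\partial_ze$. In a readout stage $B=0$. Otherwise $B$ is triangular with respect to the windows.

By (H1) and the Schur test, $\|B\|\le C$, and the diagonal window blocks of $B$ have norm at most

$$2\Lambda(T+1)C_0/\sqrt Z+2\Lambda^2/Z.$$

Fix $Z$ so that this is at most $1/2$. Write $B=B_d+B_o$, where $B_d$ consists of the diagonal window blocks. Then $\|(I-B_d)^{-1}\|\le2$, and the $(Z+1)$-th power of $(I-B_d)^{-1}B_o$ vanishes. Hence $\|(I-B)^{-1}\|\le C$, which proves (i).

The Jacobian in (ii) is triangular with respect to the stages. Its diagonal blocks have bounded inverses by the calculation above, and its other blocks have norm $\tilde O(1)$. The number of stages is bounded, so (ii) follows. All the estimates pass to principal submatrices. ∎

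**Lemma 2 (Deleting a unit).** *Let $X'$ solve (8) with unit $j$ deleted. Then w.o.p. $|X_i-X_i'|\le\tilde O(n^{-1/2})$ for all $i\ne j$.*

*Proof.* Primes denote objects of the deleted system. Away from $j$, the vector $X$ solves the deleted system with an extra source $a+a'$. Here $a_i=\mathcal A_{ij}X_j$, and $a'$ collects the pair terms involving $j$, so $\|a'\|\le\tilde O(n^{-1/2})$.

The vector $a$ is a linear combination of boundedly many Gaussian vectors, with coefficients $\tilde O(1)$. These vectors have covariance at most $(C/n)I$ and are independent of the deleted system. Conditioning on that system and applying Lemma 1 gives $\|J'a\|_\infty\le\tilde O(n^{-1/2})$ w.o.p.

By Taylor's theorem, $X'+J'a$ solves the deleted system with source $a$, up to an error $\tilde O(1/n)$ in each coordinate. Lemma 1(ii) now gives $\|X-X'-J'a\|\le\tilde O(n^{-1/2})$, and the claim follows. ∎

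Define the adjoint vector $\omega=J^\top\nabla\Phi(X)$. When $\|A\|_*\le2$ it satisfies $\|\omega\|\le\tilde O(\sqrt n)$.

**Lemma 3 (Adjoint bound).** *W.o.p., $\|\omega\|_\infty\le\tilde O(1)$.*

*Proof.* Let $Q=J^{-1}$, fix a unit $j$, and let $V$ be the set of all other units. The Schur complement formula gives

$$\omega_j=J_{jj}^\top\big(\nabla_j\Phi-Q_{Vj}^\top\tilde\omega\big),\qquad\tilde\omega=Q_{VV}^{-\top}\nabla_V\Phi.$$

Let $\omega'$ be the adjoint vector of the deleted system. Lemma 2 and (9) give

$$\|Q_{VV}-Q'\|\le\tilde O(n^{-1/2}),\qquad\|\nabla_V\Phi-\nabla\Phi'\|\le\tilde O(1).$$

Hence $\|\tilde\omega-\omega'\|\le\tilde O(1)$.

The blocks of $Q_{Vj}+\mathcal A_{Vj}$ are $\tilde O(1/n)$, so $Q_{Vj}^\top\tilde\omega=-\mathcal A_{Vj}^\top\omega'+\tilde O(1)$. Given the deleted system, $\mathcal A_{Vj}^\top\omega'$ is a centered Gaussian with variance at most $C\|\omega'\|^2/n\le\tilde O(1)$. A union bound over $j$ finishes the proof. ∎

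**Lemma 4 (Truncation is inactive).** *If $C_1$ is large enough, then w.o.p. no clipping is active, so the truncated and untruncated systems agree.*

*Proof.* The seeds are bounded by $\tau_0$ w.o.p. For the inductive step, truncate the stages before $s$ and leave the variables of stage $s$ unclipped. In this proof $\tilde O(1)$ denotes a fixed power of $\tau_{s-1}$. Lemmas 1 and 2 hold for the earlier stages with this meaning. It suffices to bound the stage-$s$ variables by $\tilde O(1)$.

Comparing the solution with $z=0$ in Lemma 1(i) gives $\|z\|,\|v\|\le\tilde O(\sqrt n)$. By (H2) and Cauchy–Schwarz, $|e_i|\le\tilde O(1)$ for every $i$. The same bounds hold after a unit $j$ is deleted.

In a readout stage $v=0$. Otherwise, let $V$ be the set of units in the layers that are computed before the layer of $j$ in this stage. The stage equations on $V$ form a closed system.

By Lemma 2, deleting $j$ changes each history in $V$ by $\tilde O(n^{-1/2})$. Insert the deleted solution $z'$ into the undeleted equations on $V$. By (H1) and (H2), the error at unit $i$ is at most

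$$\tilde O(n^{-1/2})(1+|v_i'|+|e_i'|).$$

The error vector therefore has norm $\tilde O(1)$, and Lemma 1(i) gives $\|z_V-z'_V\|\le\tilde O(1)$. Consequently

$$|v_j|\le\Big|\sum_{i\in V}\mathcal A^s_{ji}z_i'\Big|+\tilde O(1).$$

Given the deleted system, the sum is a centered Gaussian with variance $\tilde O(1)$. So w.o.p. $|v_j|\le\tilde O(1)$ for every $j$, and (H2) then bounds $z_j$. ∎

## C. Interpolation and the Proofs of Theorems 1 and 2

Choose a smooth function $\chi(A)\in[0,1]$ that equals $1$ when $\|A\|_*\le1$ and vanishes when $\|A\|_*\ge2$. We obtain it by convolving a Lipschitz function of $\|A\|_*$ with a radial bump. Its first two derivatives are then polynomially bounded in $n$, and it is invariant under permutations of units within layers.

Put $\mu(\pi)=\nu^{-1}\mathbb E[\chi\,\Phi(X)]$ for the truncated system with profile $\pi$.

### C.1. Regular statistics

Let $\mathfrak L=\Phi+\langle\omega,\Psi\rangle$, where $\omega$ is held fixed when differentiating in $X$. Put $H=J^\top\nabla^2\mathfrak L\,J$.

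Let $\mathcal E$ be the event that $\|A\|_*\le2$ and the bound of Lemma 3 holds. On $\mathcal E$, (9) gives $\|\nabla^2\mathfrak L\|,\|H\|\le\tilde O(1)$.

Write $A$ and $\xi$ in terms of independent standard Gaussians, and let $\delta$ denote differentiation along a unit vector in those Gaussians. Call a family of scalars $a=(a_i)$ *regular* if

$$\|a\|_\infty\le\tilde O(1)\quad\text{and}\quad\|\delta a\|\le\tilde O(1)\qquad\text{on }\mathcal E\text{, for every }\delta,$$

and both norms are polynomially bounded in $n$ whenever $\|A\|_*\le2$. Entrywise products of regular families are regular.

**Lemma 5.** *Each coordinate of $z_i$, of the clipped $X_i$, and of $\omega_i$, $J_{ii}$ and $H_{ii}$ is a regular family, as is $\varphi(X_i)$. For every regular $a$ and nonempty set $I$ of units,*

$$\operatorname{Var}\Big(\chi\sum_{i\in I}a_i\Big)\le\tilde O(|I|).\tag{10}$$

*Proof.* The supremum bounds are already established. All variances are at most $1/n$, so $\|\delta\mathcal A\|_F\le Cn^{-1/2}$. Differentiation gives

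$$\delta X=J(\delta\mathcal A\,X+\delta\xi),\qquad\delta J=J\big(\delta\mathcal A+\nabla^2\Psi[\delta X,\cdot]\big)J,\qquad\delta\omega=J^\top\big(\delta\mathcal A^\top\omega+\nabla^2\mathfrak L\,\delta X\big).$$

On $\mathcal E$, these identities and (9) show in turn that $\|\delta X\|$, $\|\delta J\|_F$ and $\|\delta\omega\|$ are $\tilde O(1)$. The derivative of $\nabla^2\mathfrak L$ is

$$\nabla^3\mathfrak L[\delta X,\cdot,\cdot]+\nabla^2\langle\delta\omega,\Psi\rangle,$$

which has Frobenius norm $\tilde O(1)$ by (9). Hence $\|\delta H\|_F\le\tilde O(1)$. Using $\|\omega\|_\infty\le\tilde O(\sqrt n)$ instead gives the polynomial bounds off $\mathcal E$.

On $\mathcal E$, the gradient of $\sum_{i\in I}a_i$ has norm $\tilde O(\sqrt{|I|})$. The Gaussian Poincaré inequality now gives (10), because the complement of $\mathcal E$ and the support of $\nabla\chi$ contribute negligibly. ∎

### C.2. Changing the wiring

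**Lemma 6.** *Let $\pi^0$ and $\pi^1$ be profiles with the same units, layers and windows.*

*(i) If each matrix in $\pi^1-\pi^0$ has absolute row and column sums at most $\rho$, then*

$$|\mu(\pi^1)-\mu(\pi^0)|\le\tilde O(\rho+1/n).$$

*(ii) If $\pi^0$ consists of $k$ disjoint copies of the $(N,M)$ network and $\pi^1$ is the $(N,kM)$ network, then*

$$|\mu(\pi^1)-\mu(\pi^0)|\le\tilde O(1/n).$$

*Proof.* Let $\pi^\lambda=(1-\lambda)\pi^0+\lambda\pi^1$, and let dots denote derivatives in $\lambda$.

**Step 1: the derivative.** Gaussian integration by parts gives, up to negligible terms containing derivatives of $\chi$,

$$\nu\,\dot\mu=\mathbb E\,\chi\Big[\langle\omega,\dot\Psi\rangle+\frac12\sum_\alpha\dot\Sigma_\alpha\,\partial_\alpha^2\Phi\Big].\tag{11}$$

Here $\alpha$ runs over the scalar entries of $A$, $\Sigma_\alpha$ is the variance of that entry, and $\partial_\alpha$ acts on the solution of (8).

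Let $B=\partial_\alpha\mathcal A$. Differentiating (8) gives $\partial_\alpha X=JBX$ and

$$\partial_\alpha^2X=J\big(2B\,\partial_\alpha X+\nabla^2\Psi[\partial_\alpha X,\partial_\alpha X]\big).$$

Therefore

$$\partial_\alpha^2\Phi=H[BX,BX]+2\langle\omega,BJBX\rangle.$$

Suppose $\alpha$ is an entry of $A^c_{ij}$. Then $B$ has only two nonzero blocks, $B^+$ at $(i,j)$ and $B^-$ at $(j,i)$. They depend on $c$ and on the position of $\alpha$ within $A^c_{ij}$, but not on $i$ or $j$. Thus

$$\begin{aligned}\partial_\alpha^2\Phi={}&H_{ii}[B^+X_j,B^+X_j]+H_{jj}[B^-X_i,B^-X_i]+2H_{ij}[B^+X_j,B^-X_i]\\&+2\langle\omega_i,B^+J_{jj}B^-X_i+B^+J_{ji}B^+X_j\rangle\\&+2\langle\omega_j,B^-J_{ii}B^+X_j+B^-J_{ij}B^-X_i\rangle.\end{aligned}$$

Expand this in coordinates. The second part of (11) becomes a bounded number of sums of the two types

$$S_1=\sum_{i,j}\dot\pi_{ij}\,a_ib_j,\qquad S_2=\sum_{i,j}\dot\pi_{ij}\,a_iY_{ij}b_j.\tag{12}$$

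Here $a$ and $b$ are regular, and $\dot\pi$ is one of the matrices in $\pi^1-\pi^0$ or its transpose. The matrix $Y$ is a submatrix of $H$, $J$ or $J^\top$, so $\|Y\|\le\tilde O(1)$ on $\mathcal E$.

The first part of (11) is a bounded sum of terms $\sum_{i,j}\dot\pi_{ij}\langle\omega_i,\kappa(\bar X_i,\bar X_j)\rangle$, where bars denote clipping. Cut $\kappa$ off smoothly outside a box of side $\tilde O(1)$ that contains its arguments. By (H2), its Fourier transform then satisfies

$$\int|\hat\kappa(\zeta,\zeta')|(1+|\zeta|)(1+|\zeta'|)\,d\zeta\,d\zeta'\le\tilde O(1).$$

Fourier inversion writes this part as an integral of sums of type $S_1$, with total weight $\tilde O(1)$. The factors $1+|\zeta|$ and $1+|\zeta'|$ account for the regularity constants of the exponentials. It remains to bound the two sums in (12).

**Step 2: case (i).** On $\mathcal E$ we have $|S_1|\le\tilde O(n\rho)$. Also $\|\dot\pi\|_F^2\le\nu\rho/n$ and $\|Y\|_F\le\tilde O(\sqrt n)$, so

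$$|S_2|\le\tilde O(\sqrt{n\rho})\le\tilde O(1+n\rho).$$

Dividing by $\nu$ and integrating over $\lambda$ proves (i).

**Step 3: case (ii).** Label the units by pairs $(i,c)$, where $c\in\{1,\dots,k\}$ is the copy. Then

$$\dot\pi_{(i,c),(j,c')}=\pi_{ij}\big(\tfrac1k-\mathbf 1\{c=c'\}\big),$$

where $\pi$ is a multiple, by a number in $[0,1]$, of the matrix $\Pi$, $\Pi^\top$ or $R$ of one copy.

Classify pairs of layers by the highest binary digit at which their indices differ. This writes $n\Pi$ as a sum of indicators of rectangles $I\times I'$, grouped into $O(\log n)$ scales. Within one scale the sets $I$ are pairwise disjoint, and so are the sets $I'$. The matrix $nR$ is a single rectangle. In every case

$$\sum_{I\times I'}\sqrt{|I||I'|}\le\tilde O(n).\tag{13}$$

On $\mathcal E$, each rectangle contributes at most $\tilde O(\sqrt{|I||I'|}/n)$ to $S_2$, by the operator norm bound on $Y$. Hence $|S_2|\le\tilde O(1)$.

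For $S_1$, we may replace $\chi$ by $\chi^2$ at negligible cost. Let $a_{I,c}=\chi\sum_{i\in I}a_{(i,c)}$, let $\bar a_I$ be its average over $c$, and use the same notation for $b$. Up to the multiple in $[0,1]$, the rectangle $I\times I'$ contributes

$$-\frac1n\sum_c(a_{I,c}-\bar a_I)(b_{I',c}-\bar b_{I'})$$

to $\chi^2S_1$.

The system with profile $\pi^\lambda$ is symmetric under permutations of the copies, so $\mathbb E\,a_{I,c}$ does not depend on $c$. By (10),

$$\mathbb E|a_{I,c}-\bar a_I|^2\le\tilde O(|I|),$$

and the same holds for $b$. Cauchy–Schwarz and (13) give $|\mathbb E\,\chi S_1|\le\tilde O(1)$. Dividing by $\nu$ and integrating proves (ii). ∎

### C.3. Proof of Theorems 1 and 2

In the untruncated network, $y$, $q$ and $\theta$ are bounded. We also have $|w_j^t|\le|w_j^0|+C$ and $|f^t|\le C(1+n^{-1}\sum_j|w_j^0|)$. So every moment of $O$ is bounded uniformly in $N$, $M$ and $\sigma$.

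By Lemma 4, $O-\chi\Phi/\nu$ therefore has negligible second moment. The variance bound follows from (10), applied to $\varphi(X_i)$.

Write $E(N,M,\sigma)=\mathbb E\,O$. Up to a negligible error, this equals $\mu$ for the network and also for $k$ disjoint copies of it. Lemma 6 gives, for each fixed $k$,

$$|E(N,M,\sigma)-E(N,kM,\sigma)|\le\tilde O(1/(NM)),\tag{14}$$

$$|E(N,k,\sigma)-E(kN,1,\sigma)|\le\tilde O(1/N),\tag{15}$$

$$|E(N,1,\sigma)-E(N,1,0)|\le\tilde O(\sigma^2+1/N).\tag{16}$$

Inequality (14) is part (ii) of the lemma. For (15), use part (i) with the layers and windows of the deeper network. The two profiles differ only inside groups of $k$ consecutive modules, so $\rho=1/N$. For (16), use part (i) with $\rho=2\sigma^2$. The moment bound extends all these estimates to small $n$, if we read $\tilde O(x)$ as $Cx\log^C(2n)$.

**The limit in width.** Summing (14) with $k=2$ shows that $E(N,2^aM,\sigma)$ converges as $a\to\infty$, and that its limit is within $C\log^C(2n)/n$ of $E(N,M,\sigma)$.

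Now apply (14) with $k=M$ to the $(N,2^a)$ network, and let $a\to\infty$. This shows that the limit does not depend on $M$. Call it $O_N$. This proves the last bound of Theorem 1.

**The limit in depth.** By that bound and (15), $|O_N-O_{kN}|\le\tilde O(1/N)$ for each fixed $k$. The same dyadic argument gives a number $O_\infty(\sigma)$ with

$$|O_N-O_\infty(\sigma)|\le C\log^C(2N)/N.$$

Since $n\ge N$, the bias bound of Theorem 1 follows.

**Noise.** Take $N=\lceil\sigma^{-2}\rceil$ in (16), and apply the bias bound at noise levels $\sigma$ and $0$. This proves Theorem 2. ∎

## D. Proofs for Section 4

**Proof of Proposition 1.** Put $Y=|B^\top w|^2/|w|^2$. Then

$$|B\,\delta y|\ge\langle w,B\,\delta y\rangle/|w|=\sqrt{nY}.$$

Since $w/|w|$ is uniform on the sphere, $\mathbb EY=s$ and $\mathbb EY^2\le3s^2$. The Paley–Zygmund inequality gives $\Pr[Y\ge s/2]\ge1/12$. ∎

**Proof of Theorem 3(a).** Given the earlier layers, the reads $u_i$ in layer $\ell$ are independent, with independent $\mathcal N(0,K_{\ell-1})$ rows. Also $q_i=\operatorname{diag}K_{\ell-1}$. Hence

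$$K_\ell-K_{\ell-1}=N^{-1}\Xi(K_{\ell-1})+\eta_\ell,$$

where the $\eta_\ell$ are martingale differences with $\mathbb E\|\eta_\ell\|_F^2\le CM/n^2$.

The map $\Xi$ is bounded. It is Lipschitz on positive semidefinite matrices, by Gaussian interpolation and the bounds on the derivatives of $\tilde F$. We also have $\mathbb E\|K_0-K_*\|\le Cn^{-1/2}$. The discrete Grönwall inequality gives the stated error bound.

Since $K(s)\succeq K_*\succ0$, the normalized read has positive density on its whole range. Thus $\operatorname{tr}\Xi(K(s))$ is positive and continuous on $[0,1]$, and so is bounded below.

Finally, each increment of $\operatorname{tr}K_\ell$ is at most $C/N$. With probability tending to one, the displayed sum is therefore within $O(1/N)$ of $\log(\operatorname{tr}K_N/\operatorname{tr}K_0)$. This converges to the stated limit. ∎

**Proof of Theorem 3(b).** Condition on $W^0$ and $\theta^0$. These determine the first forward pass and are independent of the readout weights. With probability tending to one we have $\|A\|_*\le2$ and $K_0\succeq K_*/2$, and we work on this event.

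By Lemma 1, the linear map in (6) from the sources $(w_j^\top\nabla\mathcal L_0(f^0))_j$ to $(b_j)_j$ has bounded norm. Let $b^G$ be the solution with $\nabla\mathcal L_0(f^0)$ replaced by $G$.

The difference $b_i-b_i^G$ is a linear combination of boundedly many conditionally Gaussian vectors of bounded variance. Its coefficients are the entries of $\nabla\mathcal L_0(f^0)-G$. Since $f^0$ has variance $O(1/n)$, this difference tends to zero in probability, uniformly in $i$.

Moreover, $b_i^G$ is conditionally a centered Gaussian of bounded variance. It equals $w_i^\top G$ plus a term that involves only the readout weights of later layers.

Now consider the forward pass. Given the earlier layers, $u_i$ has density bounded below on each compact set. The map $\mathsf{norm}(\cdot,q)$ is a diffeomorphism onto its range, uniformly on compact sets for bounded $q$. So with probability at least $c$, the pair $(\mathsf{norm}(u_i,q_i),\theta_i)$ lies in a small fixed neighborhood of the reachable point in the hypothesis.

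On that event, the contribution of $w_i$ alone gives some coordinate of $\partial_u\tilde F^\top b_i^G$ a conditional variance of at least $c$. It follows that $c\le|g_i|\le C$ with probability at least $c$, after decreasing $c$.

Let $\Delta u_i=\sum_{j\prec i}(W^1_{ij}-W^0_{ij})y_j^0$. By (5),

$$-\langle g_i,\Delta u_i\rangle=\frac1n\sum_{j\prec i}\big\langle g_iy_j^\top,U_0(g_iy_j^\top)\big\rangle,$$

and every term on the right is nonnegative. Over the embedding units,

$$\frac1n\sum_j\|g_iy_j^\top\|_F^2=\operatorname{tr}(g_iK_0g_i^\top)\ge c.$$

The summands are bounded, so a constant fraction of the matrices $g_iy_j^\top$ have an entry whose modulus lies in $[c,C]$. On that range $xU_0(x)$ is bounded below. Hence $|\Delta u_i|\ge c$, after decreasing $c$ again.

For a coordinate $\theta_a$, the same Gaussian argument shows that $c\le|\partial_{\theta_a}\tilde F^\top b_i|\le C$ with probability at least $c$. The update is $-U_0$ applied to this gradient, so its modulus is bounded below. ∎
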